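# Variable metric relaxation methods: a short proof of Goffin's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goffin showed that every consistent system of linear inequalities in $n$ variables has a linear transform with condition number at least $1/n$. For integer data, the relaxation method is then polynomial, once it is supplied with a suitable fixed metric and a termination routine. We give a short, self-contained proof with the same constants. One application of linear programming duality, combined with the termination routine, replaces the original analysis of face lattices.

## 1. Introduction

The speed of a first order method depends on the coordinates in which it is run. For a smooth function, good coordinates are supplied by the Hessian. A system of linear inequalities has no Hessian, and the relaxation method of Agmon [1] and of Motzkin and Schoenberg [12] is not polynomial in the given coordinates [7]. Its rate is governed by a condition number $\mu^*$, the reciprocal of the constant in Hoffman's error bound [9] for the normalized system.

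Goffin [6, Theorem 7.3] proved that good coordinates exist for every consistent system, even if its solution set is unbounded or has no interior. One relaxes the inequalities slightly, intersects with a large cube, and maps the largest inscribed ellipsoid to a ball; then $\mu^*\ge 1/n$. For integer data he deduced that the method is polynomial in a suitable fixed metric [6, Theorem 7.4]. According to its abstract, the sequel [8] finds such a metric by the ellipsoid method. Later work on preconditioning and rescaling includes Epelman and Freund [5] and Dadush, Végh and Zambelli [4].

The obstacle in [6] is that a linear map changes the lengths of the rows, so that relaxing and normalizing do not commute. It is overcome by classifying the faces of subdifferentials and following several lattices under perturbation (Lemma 3.2 through Theorem 3.21 there), and then by a transfer between the two normalizations. General formulas for Hoffman constants are now known; see Azé and Corvellec [2], Peña, Vera and Zuluaga [13], and Camacho, Cánovas and Parra [3]. They do not by themselves provide a metric, and I know of no later simplification of Goffin's proof.

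In this paper the right-hand side is relaxed along an arbitrary positive vector, which makes normalization harmless. Dual multipliers are taken on the relaxed polyhedron. The termination routine, which the algorithm needs anyway, shows that the constraints carrying these multipliers are simultaneously tight on the original polyhedron. The error bound then takes one line, inequality (3) below. Only textbook facts about convex sets and linear programming are quoted; John's ellipsoid bound [11] is proved.

In Sections 2 and 3 we recall the relaxation method and the termination routine, with proofs. Section 4 contains the main argument.

In Section 5 we treat integer data. The integer metric is obtained as a small solution of a linear system, so it requires no estimate on the relaxation or the cube. In Section 6 we prove John's bound, and in Section 7 we assemble the theorems.

## 2. The relaxation method in a fixed metric

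Throughout, $Ax\le b$ is a consistent system
$$(a^i,x)\le b_i,\qquad i=1,\dots,m,$$
with nonzero rows $a^i\in\mathbb R^n$ and solution set $P$. The Euclidean unit ball is $S$, and faces are nonempty.

For a nonsingular matrix $T$, put $H=TT^\top$ and
$$\phi(x)=\max_i\frac{(a^i,x)-b_i}{\|T^\top a^i\|},\qquad \gamma(x)=\min_{p\in P}\|T^{-1}(x-p)\|,\qquad \mu^*(T^{-1}P)=\inf_{x\notin P}\frac{\phi(x)}{\gamma(x)}.$$
We call the vectors $T^\top a^i/\|T^\top a^i\|$ the *unit normals* of $T$.

**Relaxation algorithm.** Start at $x^0=0$.

1. If $x\in P$, stop. Otherwise choose $i$ attaining $\phi(x)$.
2. Replace $x$ by $x-((a^i,x)-b_i)\,Ha^i/(a^i,Ha^i)$, and go to 1.

To *normalize* is to substitute $x=Ty$ and divide the $i$th inequality by $\|T^\top a^i\|$. This preserves $\phi$, $\gamma$ and the algorithm, and reduces to the case $T=\mathrm{Id}$, $\|a^i\|=1$.

**Lemma 2.1** (Agmon [1]). With $\mu=\mu^*(T^{-1}P)$, the iterates satisfy $\gamma(x^{q+1})^2\le(1-\mu^2)\gamma(x^q)^2$.

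*Proof.* Normalize, and let $p$ be the point of $P$ nearest to $x=x^q$. Since $(a^i,x-p)\ge\phi(x)\ge\mu\gamma(x)$,
$$\|x-\phi(x)a^i-p\|^2\le\gamma(x)^2-\phi(x)^2\le(1-\mu^2)\gamma(x)^2.\qquad\text{QED}$$

## 3. Finite termination

Fix arbitrary weights $d_i>0$, and set
$$f(x)=\max_i\frac{(a^i,x)-b_i}{d_i},\qquad P_w=\{x:f(x)\le w\}=\{x:Ax\le b+wd\}.$$
Let $I(x)$ be the set of indices attaining $f(x)$. Goffin takes $d_i=\|a^i\|$, and uses $d_i=1$ or $\lfloor\|a^i\|\rfloor$ for integer arithmetic.

A *vertex level* is the value of $f$ at a point $x$ where the system
$$(a^i,z)=d_i,\qquad i\in I(x),\tag{1}$$
has no solution $z$. Let $w_1$ be the least positive vertex level, or $+\infty$ if there is none.

These levels are finite in number and agree with those of [6]. Indeed, the smallest face of the epigraph of $f$ containing $(x,f(x))$ has direction space $\{(z,t):(a^i,z)=td_i,\ i\in I(x)\}$. It is therefore horizontal exactly when (1) is unsolvable. When $A$ has rank $n$, the heights of horizontal faces are the heights of vertices.

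The following is the routine of [6, Section 4], with its last step cut off at level zero.

**Termination routine.**

1. If $f(x)\le0$, stop. Otherwise solve (1) for $z$.
2. Let $\delta$ be the least of $f(x)$ and the ratios
$$\frac{b_j+f(x)d_j-(a^j,x)}{d_j-(a^j,z)}\qquad\text{over all } j \text{ with }(a^j,z)<d_j.$$
Replace $x$ by $x-\delta z$, and go to 1.

**Lemma 3.1.** Started at $v$ with $0\le f(v)<w_1$, the routine stops within $n$ steps at a point $p'\in P$ such that $(a^i,p')=b_i$ for all $i\in I(v)$.

*Proof.* While $0<f(x)<w_1$, system (1) is solvable. A step lowers $f$ by exactly $\delta$, and no index leaves $I(x)$.

Consider the vectors in $\mathbb R^{n+1}$ obtained by appending $d_i$ to $a^i$, for $i\in I(x)$. At the start of a step they are orthogonal to $(z,-1)$, so their rank is between $1$ and $n$. Unless the step reaches $f=0$, an index $j$ with $(a^j,z)\ne d_j$ enters $I(x)$, and the rank increases. Hence $f=0$ is reached within $n$ steps. QED

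## 4. Condition numbers under perturbation

Let $0\le w<\infty$. A nonempty index set $I$ is *tight at level $w$* if $I\subset I(v)$ for some $v$ with $f(v)=w$. These points $v$ form a face of $P_w$.

**Definition 4.1.** The condition number $\nu(T^{-1}P_w)$ is the least norm of a convex combination of unit normals of $T$ whose indices form a set tight at level $w$. The asphericity of a convex body $K$ (a compact convex set with interior) is
$$\sigma(K)=\inf\{R/r:\ e+rS\subset K\subset e+RS\ \text{ for some } e\}.$$
A *compactification* of $P_w$ is a convex body $K\subset P_w$ meeting every face of $P_w$.

The numbers $\nu$ and $\sigma$ are those of [6]. The sets $P_w^c=P_w\cap C$ used there, with $C$ a cube meeting the relative interior of every face, are compactifications whenever $P_w$ has an interior. In particular, compactifications exist for every $w>0$.

We use linear programming duality in the following form [14, Chapter 7]. A linear function $(u,\cdot)$ has a maximum on a nonempty polyhedron $\{x:Ax\le h\}$ if and only if $u$ is a nonnegative combination of the rows of $A$. In that case, the rows tight at a maximizer suffice.

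**Theorem 4.2.** Let $0\le w\le w_1$, and let $K$ be a compactification of $P_w$. For every nonsingular $T$,
$$\mu^*(T^{-1}P)\ \ge\ \nu(T^{-1}P_w)\ \ge\ 1/\sigma(T^{-1}K).\tag{2}$$

*Proof.* Normalize, dividing $d_i$ by $\|T^\top a^i\|$ as well. This preserves $f$, the tight sets and $w_1$. So assume $T=\mathrm{Id}$ and $\|a^i\|=1$, and write $\nu=\nu(P_w)$.

For the second inequality, suppose $e+rS\subset K\subset e+RS$. A set $I$ tight at level $w$ is tight at some $v\in K$. For $i\in I$, the inclusion $e+ra^i\in P_w$ gives $(a^i,v-e)\ge r$. Every convex combination $g$ of these rows thus satisfies $r\le(g,v-e)\le R\|g\|$.

For the first inequality, suppose first that $w<w_1$. Let $x\notin P$, let $p$ be its nearest point in $P$, and put $u=x-p$. Then $p$ maximizes $(u,\cdot)$ on $P$. By duality, $(u,\cdot)$ also has a maximizer $v$ on $P_w$, with $f(v)=w$ and
$$u=\sum_{i\in I(v)}\lambda_ia^i,\qquad\lambda_i\ge0.$$
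Lemma 3.1 gives $p'\in P$ with $(a^i,p')=b_i$ for all $i\in I(v)$. Therefore
$$\|u\|^2=(u,x-p)\le(u,x-p')=\sum_i\lambda_i\big((a^i,x)-b_i\big)\le\phi(x)\sum_i\lambda_i.\tag{3}$$
By definition, $\nu\sum_i\lambda_i\le\|u\|$. Hence $\phi(x)\ge\nu\|u\|=\nu\gamma(x)$.

Finally let $w=w_1$. The levels at which a given $I$ is tight form a projection of a polyhedron, hence a closed set. There are finitely many $I$, so for $w'<w_1$ close enough to $w_1$, every set tight at $w'$ is tight at $w_1$. Thus $\mu^*(P)\ge\nu(P_{w'})\ge\nu$. QED

The argument for the second inequality is Goffin's, written in dual form. Bounding a distance by a sum of multipliers is the usual route to Hoffman's bound [9, 13]. The simplification comes from taking the multipliers on $P_w$ and evaluating at $p'$.

## 5. Integrality

In this section $A$ and $b$ are integer, of total bit length $L$. The symbol "poly" denotes a quantity bounded by a polynomial in $L$, and "size" means bit length. We use Cramer's rule and the fact that a consistent rational system of linear inequalities has a rational solution of size polynomial in its own [14, Theorem 10.1].

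**Lemma 5.1.** Let $T$ be any nonsingular real matrix and let $0<\varepsilon\le1$. There is a nonsingular integer matrix $\tilde T$, of size polynomial in $L$ and $\log(1/\varepsilon)$, whose unit normals are within $\varepsilon$ of the corresponding unit normals of $T$.

*Proof.* Let $u^i$ be the unit normals of $T$. Put $N=\lceil4n/\varepsilon\rceil$ and $g^i=\lfloor Nu^i\rfloor$, coordinatewise. Consider the linear inequalities
$$s_ig^i\le X^\top a^i\le s_i(g^i+\mathbf 1),\qquad s_i\ge n\|a^i\|_\infty\qquad(i=1,\dots,m)$$
in an unknown matrix $X$ and scalars $s_i$. They are satisfied by $X=\rho T$, $s_i=\rho\|T^\top a^i\|/N$ for large $\rho$. So they have a rational solution of polynomial size, and clearing denominators gives an integer one.

Choose $k\in\{0,\dots,n\}$ such that $\tilde T=X+k\,\mathrm{Id}$ is nonsingular. Each coordinate of $\tilde T^\top a^i/s_i$ is within $2$ of that of $Nu^i$. Hence $\tilde T^\top a^i/(Ns_i)$ is within $\varepsilon/2$ of $u^i$, and scaling it to unit length at most doubles the error. QED

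The rest of this section is standard bookkeeping, as in [6, Section 5], and serves only for running times. In it we assume $1\le d_i\le\|a^i\|$.

Call a compactification $P_w\cap C$ *well scaled* if:

- either $w\ge2^{-\mathrm{poly}}$ or $P$ has an interior; and
- the cube $C$ lies in $2^{\mathrm{poly}}S$ and contains a ball of radius $2^{-\mathrm{poly}}$ centered at a point $v$ of $P_w$.

By Cramer's rule, applied to minimal faces, each face of $P_w$ has a point of norm at most $(1+w)2^{\mathrm{poly}}$. So for $w\le2^{\mathrm{poly}}$, a suitable cube is $\|x\|_\infty\le c$, with $c$ exceeding this bound by one.

**Lemma 5.2.** One has $w_1\ge2^{-\mathrm{poly}}$, and $\sigma(K)\le2^{\mathrm{poly}}$ for every well scaled $K$.

*Proof.* If $w_1<\infty$, take $x$ with $f(x)=w_1$ and (1) unsolvable. The linear dependences among the rows $a^i$, $i\in I(x)$, have an integer basis of polynomial size. Some member $y$ of this basis has $\sum y_id_i\ne0$. Then $w_1\sum y_id_i=-\sum y_ib_i$ is a nonzero integer, which gives the first bound.

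Next, $P_w$ has a point of polynomial size at which all slacks are at least $2^{-\mathrm{poly}}$. If $w\ge2^{-\mathrm{poly}}$, take a small solution of $Ax\le b$. If $P$ has an interior, take $y/t$ for a small solution of $Ay+\mathbf 1\le tb$, $t\ge1$. Thus $P_w$ contains a ball of radius $2^{-\mathrm{poly}}$ inside $2^{\mathrm{poly}}S$. Contracting this ball toward $v$ by a factor $2^{-\mathrm{poly}}$ puts it in $K$. QED

The *complete method* runs the relaxation algorithm until $f(x)<w_1$, and then runs the termination routine. The lower bound of Lemma 5.2 may be used in place of $w_1$. Put $\kappa(T)=\|T\|\,\|T^{-1}\|$.

**Lemma 5.3.** With $\mu=\mu^*(T^{-1}P)$, the complete method finds a point of $P$ in at most $\mu^{-2}(\mathrm{poly}+2\ln\kappa(T))$ steps. If the weights are integer, $T$ is integer of polynomial size, and $1/\mu\le\mathrm{poly}$, it runs in polynomial time and space.

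*Proof.* Since $P$ has a point of polynomial size, $\gamma(0)\le2^{\mathrm{poly}}\|T^{-1}\|$. By Lemma 2.1,
$$f(x^q)\le\max_i\|a^i\|\,\|T\|\,\gamma(x^q)\le2^{\mathrm{poly}}\kappa(T)\exp(-q\mu^2/2).\tag{4}$$
Lemmas 5.2 and 3.1 now give the number of steps.

In the integer case, $\kappa(T)\le2^{\mathrm{poly}}$ by Cramer's rule. The index $i$ is chosen by comparing squares, which are rational. System (1) is solved in polynomial time by Gaussian elimination; the solution minimizing $\|z\|$ or $\|T^{-1}z\|$, as in [6], serves equally well.

Each step of either phase has the form $x\mapsto(Bx+h)/D$, where $B$, $h$, $D$ are integer, with a polynomial size bound independent of $x$. So each step adds only polynomially many bits to the numerators and the common denominator of $x$. QED

## 6. Ellipsoids

Let $K$ be a convex body, and let $e_*+T_*S$ be an inscribed ellipsoid of largest volume; one exists by compactness. The affine eccentricities of [6] are
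$$\tau(K)=\inf_T\sigma(T^{-1}K),\qquad\tau''(K)=\min\{s\ge0:K\subset e_*+sT_*S\}.$$
Clearly $\tau(K)\le\sigma(T_*^{-1}K)\le\tau''(K)$.

The proof below uses the classical idea of stretching the ellipsoid toward a distant point (compare Howard [10]). Support functions reduce the verification to factoring a quadratic.

**Lemma 6.1** (John [11]). One has $\tau''(K)\le n$, and $\tau''(K)\le\sqrt n$ if $K$ is centrally symmetric. The infimum $\tau(K)$ is attained.

*Proof.* Assume $T_*=\mathrm{Id}$, and let $h(u)=\max_{x\in K}(u,x)$. If $G$ is positive definite and
$$(e,u)+\sqrt{(u,Gu)}\le h(u)\qquad\text{for all unit vectors }u,\tag{5}$$
then $e+G^{1/2}S\subset K$, and so $\det G\le1$.

Put the origin at $e_*$. Let $rv\in K$ with $\|v\|=1$ and $r>0$, and write $s=(u,v)$. Then $h(u)\ge\max(1,rs)$. For $0<t<1$ take
$$e=\tfrac t2(r-1)v,\qquad G=(1-t)\,\mathrm{Id}+t\,r\,vv^\top.$$
Since $\sqrt y\le(1+y)/2$, the left side of (5) is at most
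$$1+\tfrac t2\big(rs^2+(r-1)s-1\big)=1+\tfrac{t(1+s)}2\,(rs-1).$$
This is a convex combination of $1$ and $rs$, so (5) holds. As $\det G=1+(r-n)t+O(t^2)$, we get $r\le n$.

If $K$ is symmetric, put the origin at its center instead. Then $h(u)\ge1+|(e_*,u)|$, so (5) holds with $e=0$ and $G=\mathrm{Id}+e_*e_*^\top$. This forces $e_*=0$. With $r,v,s$ as before, $h(u)^2\ge\max(1,r^2s^2)$. So (5) holds with $e=0$ and $G=(1-t)\,\mathrm{Id}+t\,r^2vv^\top$, and the same expansion gives $r^2\le n$.

Finally, the triples $(e,T,s)$ with $1\le s\le n$ and $e+TS\subset K\subset e+sTS$ form a nonempty compact set. Each such $T$ is nonsingular because $K$ has an interior. A triple with least $s$ attains $\tau(K)$. QED

## 7. Existence of a metric in which relaxation is polynomial

For $d_i=\|a^i\|$ and $K=P_w^c$, the next theorem gives Theorem 7.3 of [6], and also its Lemma 7.1 (the case $w=0$).

**Theorem 7.1.** Let $Ax\le b$ be consistent, let $0\le w\le w_1$, and let $K$ be a compactification of $P_w$. Either let $T$ attain $\tau(K)$ and put $\tau=\tau(K)$, or let $T=T_*$ and put $\tau=\tau''(K)$. Then
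$$\mu^*(T^{-1}P)\ge\nu(T^{-1}P_w)\ge\frac1\tau\ge\frac1n.$$
If $A$ and $b$ are integer and $\alpha>1$, there is a nonsingular integer matrix $\tilde T$, of size polynomial in $L$ and $\log\alpha$, whose unit normals are within $1/(\alpha n)$ of those of $T$, and for which
$$\mu^*(\tilde T^{-1}P)\ge\nu(\tilde T^{-1}P_w)\ge\frac1\tau\cdot\frac{\alpha-1}{\alpha+1}\ge\frac1n\cdot\frac{\alpha-1}{\alpha+1}.$$
If $K$ is centrally symmetric, $1/n$ may be replaced by $1/\sqrt n$ in both displays. This applies when $P_w$ is symmetric and is cut by a concentric cube.

*Proof.* The first display follows from Theorem 4.2 and Lemma 6.1, as does $\tau\le\sqrt n$ in the symmetric case.

Take $\tilde T$ from Lemma 5.1 with $\varepsilon=1/(\alpha n)$. Every convex combination of unit normals moves by at most $\varepsilon$, so
$$\nu(\tilde T^{-1}P_w)\ge\frac1\tau-\frac1{\alpha n}\ge\frac1\tau\Big(1-\frac1\alpha\Big)\ge\frac1\tau\cdot\frac{\alpha-1}{\alpha+1}.$$
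Now apply the first inequality of (2) to $\tilde T$. QED

In [6] the factor is printed as $(\alpha+1)/(\alpha-1)$, and an exponent $-1$ on $\tau$ is missing. These are misprints, since $\mu^*\le1$; the bound above is the one derived there.

The algorithmic consequence is Theorem 7.4 of [6]. Its proof there relies on inner and outer radius bounds for $P_w^c$, which the words "well scaled" make explicit.

**Theorem 7.2.** Let $Ax\le b$ be a consistent integer system, and let $1\le d_i\le\|a^i\|$.

1. Let $0\le w\le w_1$, let $K$ be a well scaled compactification of $P_w$, and let $T$ be any nonsingular matrix with $\sigma=\sigma(T^{-1}K)\le\mathrm{poly}$. The complete method, applied to the unperturbed system, finds a point of $P$ in polynomially many steps. Each relaxation step multiplies $\gamma$ by at most $(1-\sigma^{-2})^{1/2}$. Both maps $T$ of Theorem 7.1 qualify, with $\sigma\le n$.
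2. If the weights are integer, there is an integer matrix of polynomial size with which the complete method finds a point of $P$ in polynomial time and space.

*Proof.* 1. Theorem 4.2 gives $\mu^*(T^{-1}P)\ge1/\sigma$. As the unit vector $u$ varies, the width of $K$ in direction $u$ varies by a factor of at most $\sigma(K)$. The ratio of this width to $\|T^\top u\|$ varies by a factor of at most $\sigma$. Hence $\kappa(T)\le\sigma\cdot\sigma(K)\le2^{\mathrm{poly}}$ by Lemma 5.2. Apply Lemmas 2.1 and 5.3.

2. Take any $w\in(0,w_1)$ and any compactification. Theorem 7.1 with $\alpha=2$ gives $\tilde T$ with $\mu^*(\tilde T^{-1}P)\ge1/(3n)$. Apply Lemma 5.3. QED

Two variants in [6] follow at once.

*Relaxation on the perturbed system* [6, Theorem 7.2]. Theorem 4.2, applied at level zero to the system defining $P_w$, gives $\mu^*(T^{-1}P_w)\ge1/\sigma$. If the relaxation steps are taken on that system, (4) bounds $f(x^q)-w$. The number of steps in part 1 thus remains polynomial when $w_1-w\ge2^{-\mathrm{poly}}$.

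*Entrywise rounding.* In part 1, scale $T$ so that $\|T^{-1}\|=1/(\alpha n)$, and round its entries to integers. They are then at most $\alpha n\kappa(T)+1$ in absolute value. Each $\|T^\top u\|$ changes by at most $n\|u\|\le\|T^\top u\|/\alpha$, so $\sigma$ grows by a factor of at most $(\alpha+1)/(\alpha-1)$.

## 8. Conclusions

The condition number bound rests on one property of a small perturbation: constraints that are tight together on $P_w$ are tight together on $P$. The termination routine proves this property, duality turns it into an error bound, and the largest inscribed ellipsoid supplies the constant $n$. No description of the faces of subdifferentials is needed, and no assumption on the rank of $A$.

As in [6], the theorems assert that a good metric exists. The cost of finding it is not included in the running times.
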